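# Risk and $L^q$-consistency of local density power divergence estimators of conditional Pareto-type tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the global minimizer of the locally weighted density power divergence criterion, with tuning parameter $\alpha>0$, that Dierckx, Goegebeur and Guillou (2014) proposed for a conditional tail index $\gamma_0(x)$. We assume uncontaminated data, non-random thresholds, a von Mises condition, and a working second order parameter below $-\max\gamma_0/4$. Let $k$ be the local effective number of exceedances. With probability asymptotic to an explicit multiple of $k^{-1/\alpha}$, one response just above the threshold sends the estimate to order $k$ or beyond. We determine the resulting terms in the bias and the moments. If the threshold has a non-vanishing slope in the covariate almost everywhere, these rare events obey a law of large numbers. The estimated curve is then consistent in $L^q$ if and only if $q<1/\alpha$. For $\alpha=1/2$ its integrated squared error converges in probability to $\int(3+\gamma_0(x))^2dx/\sqrt3$, whatever the kernel. Restricting the search to $\gamma\le\Gamma_n$ gives all moments their usual order if and only if $\Gamma_n=o(k)$. The same results hold for generalized Pareto fits.

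**AMS Subject Classifications:** 62G05, 62G20, 62G32, 62G35.

**Keywords:** Pareto-type distribution, tail index, density power divergence, local estimation, global minimizer, integrated error.

## 1 Introduction

In extreme value regression, the heaviness of the tail of a response $Y$ is allowed to change with a covariate $X$. The conditional survival function is written as
$$\bar F(y;x)=y^{-1/\gamma_0(x)}\ell(y;x),$$
with $\ell(\cdot;x)$ slowly varying, and the quantity of interest is the curve $x\mapsto\gamma_0(x)$.

Robust estimators of a tail index are often based on the density power divergence of Basu *et al.* (1998). Juárez and Schucany (2004) applied it to the generalized Pareto distribution. Dierckx *et al.* (2013) applied it to the extended Pareto distribution of Beirlant *et al.* (2009), which has an extra parameter for bias reduction. Dierckx *et al.* (2014) localized the latter method with a kernel. They defined the estimator as a minimizer, and proved that at each fixed $x$ the estimating equations have a consistent, asymptotically normal root. They assessed it by its squared error over a range of covariate values, and recommended the tuning parameter $\alpha=1/2$. For a non-robust kernel estimator, uniform consistency was proved by Goegebeur *et al.* (2015). We know of no result on the moments of the robust minimizer, or on its convergence as a curve.

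Spurious global minima are known for related criteria. Jones *et al.* (2001) found that very small observations can capture the *logarithmic* density power divergence. Kuchibhotla *et al.* (2019) studied this in scale models, and the critical distance $n^{-1-1/\alpha}$ is visible in their calculations. They report not having seen the effect for the density power divergence itself, and their consistency theorem assumes a compact parameter space. The breakdown bounds of Roy *et al.* (2023) assume model densities that are bounded in $L^{1+\alpha}$. The extended Pareto family satisfies neither assumption.

In this paper we ask whether the curve obtained by minimizing the local criterion converges to $\gamma_0$. The obstacle is that, for large parameter values, the extended Pareto density has a narrow peak at the threshold which carries little mass. A peak fitted to one exceedance beats the correct fit to all the others if the relative distance from that exceedance to the threshold is below a constant times $k^{-1-1/\alpha}$. At a fixed $x$ this is rare, and it does not affect the limit law. It governs the higher moments, in the manner of the one-big-jump principle for heavy-tailed sums (Nagaev, 1979). A threshold that moves with $x$, however, crosses many responses, and the estimated curve acquires many thin spikes. We compute their total contribution for non-random thresholds, under the conditions of Section 2, and we find exactly which upper bounds on the search remove them. The theorems of Dierckx *et al.* (2014) concern a well-chosen root and are not contradicted.

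Section 2 contains the conditions and the results. Section 3 applies them to a Burr model. All proofs are in the appendix.

## 2 Estimation procedure and asymptotic properties

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\in\mathbb R^p\times(0,\infty)$, where $X$ has density $b$. Let $S\subset\mathbb R^p$ be compact, possibly a single point, and let $b$ and $\gamma_0$ be positive and continuous near $S$. Fix $\alpha>0$ and put $\zeta:=1+1/\alpha$.

In terms of $t=z-1>0$, the extended Pareto survival function is
$$\bar G_\theta(t)=\big[z(1+\delta-\delta z^{\rho/\gamma})\big]^{-1/\gamma},\qquad \theta=(\gamma,\delta)\in\Theta:=\{\gamma>0,\ \delta>\max(-1,\gamma/\rho)\},$$
where $\rho<0$. Denote its density by $g_\theta$ and let $A_\theta:=\int_0^\infty g_\theta^{1+\alpha}$.

Given a kernel $K$, a bandwidth $h_n$ and a threshold function $u_n$, set, for $x\in S$,
$$K_i:=K\Big(\frac{x-X_i}{h_n}\Big),\quad t_i:=\frac{Y_i}{u_n(x)}-1,\quad I:=\{i:K_i>0,\ t_i>0\},\quad W:=\sum_{i\in I}K_i,\quad w_i:=\frac{K_i}W.$$
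Up to a positive factor, the criterion of Dierckx *et al.* (2014) is
$$\hat L(\theta):=A_\theta-\zeta\sum_{i\in I}w_i\,g_\theta^\alpha(t_i).\tag{1}$$
Let $\hat\theta_n(x)=(\hat\gamma_n(x),\hat\delta_n(x))$ minimize $\hat L$ over $\Theta$, chosen jointly measurably in $x$ and the data. We put $\hat\gamma_n(x):=1$ if the minimum is not attained, or if $\sum_{i\in I}K_i\mathbf 1\{t_i\le1\}<1$. This convention keeps nearly empty windows from affecting the moments.

**Assumption $(\mathcal K)$** *$K$ is a bounded density that vanishes outside the closed unit ball $\Omega$.*

**Assumption $(\mathcal T)$** *The bandwidth $h_n\to0$ and the measurable functions $u_n>0$ are non-random. For some sequence $k_n\to\infty$, uniformly in $x\in S$ and $s\in\Omega$,*
$$k_n(x):=nh_n^pb(x)\bar F(u_n(x);x)\asymp k_n,\qquad \frac{\bar F(u_n(x);x-h_ns)}{\bar F(u_n(x);x)}\to1.$$

**Assumption $(\mathcal V)$** *The conditional distributions have densities $f$ above the threshold, and uniformly in $x\in S$, $s\in\Omega$ and $y\ge u_n(x)$,*
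$$\frac{yf(y;x-h_ns)}{\bar F(y;x-h_ns)}=\frac1{\gamma_0(x)}+O(k_n^{-1/2}).$$

**Assumption $(\mathcal I)$** *The value of $\rho$ used in (1) lies in a fixed interval $[\rho_1,\rho_2]$ with $\rho_2<-\frac14\max_S\gamma_0$. It may depend measurably on $n$, $x$ and the data.*

These four assumptions are in force throughout. The third is a von Mises form of the usual requirement that the bias not exceed the standard deviation in order. The fourth allows $\rho$ to be correct, misspecified or estimated, and it is an identifiability condition. If $\gamma_0\ge4|\rho|$, then $\gamma^2-\gamma_0\gamma-\rho\gamma_0=0$ has a real root $\gamma$, and the boundary point $(\gamma,-1)$ gives the same Pareto law as $\theta_0:=(\gamma_0,0)$. We do not treat that case.

We first isolate the well-behaved root.

**Lemma 1** *There are a radius $\eta_0\in(0,1]$ and events $\mathcal G_n(x)$ with the following property. For large $n$, on $\mathcal G_n(x)$, the criterion has a unique minimizer $\tilde\theta_n(x)=(\tilde\gamma_n(x),\tilde\delta_n(x))$ in the closed ball $U$ with centre $\theta_0(x)$ and radius $\eta_0$, and it is a stationary point. Put $\tilde\theta_n(x):=\theta_0(x)$ off $\mathcal G_n(x)$. Then for every $m>0$, uniformly in $x\in S$,*
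$$\mathbb P(\mathcal G_n(x)^c)=O(k_n^{-m}),\qquad \mathbb E|\tilde\theta_n(x)-\theta_0(x)|^m=O(k_n^{-m/2}).$$

Whether the global minimizer equals this root depends on the exceedances with indices in
$$J:=\{i\in I:t_i\le t_*\},\qquad t_*:=k_n(x)^{-1-3/(4\alpha)}.$$
Define
$$\kappa:=\frac{(1+\alpha)^\alpha}{\alpha^{1+\alpha}},\qquad a(x):=\Big(\frac\alpha{1+\alpha}\Big)^{1+\alpha}\big(1+\alpha+\alpha\gamma_0(x)\big)^{1/\alpha}.$$

**Lemma 2** *Let $\varepsilon\in(0,1)$. For all large $n$ and all $x\in S$, the following holds on $\mathcal G_n(x)$. The minimum of $\hat L$ is attained. If $J=\emptyset$, then $\hat\theta_n=\tilde\theta_n$. If $J=\{i\}$, then*
$$\text{either}\quad\hat\theta_n=\tilde\theta_n\quad\text{or}\quad|w_i\hat\gamma_n/\kappa-1|\le\varepsilon.$$
*The first alternative holds if $t_i\ge(1+\varepsilon)\gamma_0a\,w_i^\zeta$, and the second if $t_i\le(1-\varepsilon)\gamma_0a\,w_i^\zeta$.*

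In the second alternative, the *smaller* the kernel weight of the observation, the larger the estimate. Call $q>0$ *admissible* if $\int_{K>0}K^{\zeta-q'}<\infty$ for some $q'>q$. Every $q<\zeta$ is admissible, and for a uniform kernel every $q$ is. For $q$ admissible or zero, let
$$c_q(x):=\kappa^q\,a(x)\int_{K>0}K^{\zeta-q}(s)\,ds.$$

**Theorem 1** *Let $q$ be admissible. Uniformly in $x\in S$,*
$$\begin{aligned}
\mathbb P(\hat\gamma_n(x)\ne\tilde\gamma_n(x))&=(c_0(x)+o(1))\,k_n(x)^{-1/\alpha},\\
\mathbb E\hat\gamma_n(x)&=\mathbb E\tilde\gamma_n(x)+(c_1(x)+o(1))\,k_n(x)^{1-1/\alpha},\\
\mathbb E|\hat\gamma_n(x)-\gamma_0(x)|^q&=\mathbb E|\tilde\gamma_n(x)-\gamma_0(x)|^q+(c_q(x)+o(1))\,k_n(x)^{q-1/\alpha}.
\end{aligned}$$

The first line shows that any limit law of the root is also that of the global minimizer. The other two show that this law can misrepresent the risk.

**Corollary 1** *Fix $x\in S$.*

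*(i) The bias of $\hat\gamma_n(x)$ tends to zero if and only if $\alpha<1$. For $\alpha=1$ it tends to $1+\gamma_0(x)/2$.*

*(ii) The mean squared error tends to zero if and only if $\alpha<1/2$. For $\alpha=1/2$ it tends to $(3+\gamma_0(x))^2/\sqrt3$.*

*(iii) Suppose that $\sqrt{k_n(x)}(\tilde\gamma_n(x)-\gamma_0(x))\rightsquigarrow N(0,\Sigma)$. Then the bias is $o(k_n^{-1/2})$ if and only if $\alpha<2/3$, and $k_n(x)$ times the mean squared error tends to $\Sigma$ if and only if $\alpha<1/3$.*

The hypothesis in (iii) is what Dierckx *et al.* (2014) prove, under their conditions, when $\rho$ is known or consistently estimated.

We turn to the whole curve. The next condition says that the threshold really varies with the covariate.

**Assumption $(\mathcal U)$** *$S$ has positive Lebesgue measure. Almost every point of $S$ lies in an open cube contained in $S$ on which, for some coordinate $j$, some $c>0$ and all large $n$, $u_n$ is continuously differentiable and $|\partial_j\ln u_n|\ge c$.*

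**Theorem 2** *Assume also $(\mathcal U)$, and let $q$ be admissible. Then*
$$\int_S|\hat\gamma_n-\gamma_0|^q\,dx=\int_S|\tilde\gamma_n-\gamma_0|^q\,dx+(1+o_{\mathbb P}(1))\int_Sc_q(x)\,k_n(x)^{q-1/\alpha}\,dx,$$
*and the first term on the right is $O_{\mathbb P}(k_n^{-q/2})$.*

**Corollary 2** *Assume also $(\mathcal U)$. For every $q>0$,*
$$\int_S|\hat\gamma_n-\gamma_0|^q\,dx\ \xrightarrow{\ \mathbb P\ }\ \begin{cases}0,&q<1/\alpha,\\ \kappa^{1/\alpha}\int_Sa(x)\,dx,&q=1/\alpha,\\ \infty,&q>1/\alpha.\end{cases}$$
*In particular $\sup_S|\hat\gamma_n-\gamma_0|\to\infty$ in probability for every $\alpha>0$, and for $\alpha=1/2$*
$$\int_S(\hat\gamma_n-\gamma_0)^2\,dx\ \xrightarrow{\ \mathbb P\ }\ \frac1{\sqrt3}\int_S(3+\gamma_0(x))^2\,dx.\tag{2}$$

The limit (2) does not depend on the kernel, the bandwidth, the threshold, the design density or $\rho$. Being a limit in probability, it describes the typical sample.

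The defect can be removed. For a non-random $\Gamma_n\ge1+\max_S\gamma_0$, define $\hat\gamma_n^\Gamma$ like $\hat\gamma_n$, but minimize over $\{\theta\in\Theta:\gamma\le\Gamma_n\}$.

**Theorem 3** *(i) If $\Gamma_n=o(k_n)$, then for all $m,q>0$, uniformly in $x\in S$,*
$$\mathbb P(\hat\gamma_n^\Gamma(x)\neq\tilde\gamma_n(x))=O(k_n^{-m}),\qquad \mathbb E|\hat\gamma^\Gamma_n(x)-\gamma_0(x)|^q=O(k_n^{-q/2}).$$

*(ii) If $\limsup\Gamma_n/k_n>0$, then at each $x\in S$ we have $\limsup\mathbb E|\hat\gamma^\Gamma_n(x)-\gamma_0(x)|^q=\infty$ for all large $q$.*

*(iii) Suppose that $K(s)$ is a non-increasing function of $|s|$, that $k_n\ge n^\varepsilon$ for some $\varepsilon>0$, and that $\Gamma_n=o(k_n/\ln n)$. Then, almost surely,*
$$\sup_{x\in S}|\hat\gamma_n^\Gamma(x)-\gamma_0(x)|=O\big(\sqrt{\ln n/k_n}\big).$$

For instance, $\Gamma_n=\sqrt{k_n}$ works for every $\alpha$ and needs no prior bound on $\gamma_0$.

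Finally, the same phenomenon occurs for the divergence estimator of Juárez and Schucany (2004), localized in the same way.

**Proposition 1** *In (1), replace $g_\theta$ by the generalized Pareto density $(\gamma\sigma)^{-1}(1+t/\sigma)^{-1/\gamma-1}$, with $\theta=(\gamma,\sigma)\in(0,\infty)^2$ and $\theta_0=(\gamma_0,1)$. Then all the lemmas, theorems and corollaries above hold with the same constants, and $(\mathcal I)$ is not needed.*

## 3 Illustration in a Burr model

We evaluate the results analytically in the model simulated by Dierckx *et al.* (2014):
$$\bar F(y;x)=\big(1+y^{1/\gamma_0(x)}\big)^{-1},\qquad\gamma_0(x)=0.5\,(0.1+\sin\pi x)\big(1.1-0.5e^{-64(x-0.5)^2}\big).$$
Take $X$ uniform on $[0,1]$, a non-degenerate compact interval $S\subset(0,1)$, the bi-quadratic kernel, $\rho=-1$ and $h_n=n^{-1/3}$. Let $u_n(x)=n^{\gamma_0(x)/3}$, which is a conditional quantile whose level does not depend on $x$.

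Then $k_n(x)\sim n^{1/3}$, and $(\mathcal T)$ holds because $h_n\ln n\to0$. Since $yf/\bar F=(1-\bar F)/\gamma_0$, the error in $(\mathcal V)$ is $O(n^{-1/3})$. Condition $(\mathcal I)$ holds because $\gamma_0\le0.605$. Condition $(\mathcal U)$ holds because $\gamma_0$ is analytic and not constant.

For $\alpha=0.1$, Theorem 2 gives an integrated squared error of order $O_{\mathbb P}(1/k_n)$. For $\alpha=0.5$, the integrated squared error converges by (2) to more than five times the length of $S$. With $\Gamma_n=\sqrt{k_n}$, both choices give a uniformly consistent curve.

The spikes are easy to miss numerically. For $\alpha=0.5$, $\gamma_0(x)=0.5$ and $k_n(x)=50$, the leading term in Theorem 1 gives probability about $1.3\times10^{-4}$ that $x$ lies under a spike. Lemma 2 puts the height of that spike above roughly $180$. An experiment with 100 samples and a few dozen grid points need not meet one, and a local optimizer need not find it. Our results do not cover thresholds computed from the same sample.

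## Appendix

Write $k=k_n(x)$, $\gamma_0=\gamma_0(x)$, $r=-\rho$, $\tau=r/\gamma$ and $z=1+t$. The positive constants $c,C$ and all $o(1)$ terms are uniform in $x$, $\rho$, $\theta$ and the data, and $n$ is large. Let $F_0(t)=1-z^{-1/\gamma_0}$, with density $f_0$, and let
$$L(\theta):=A_\theta-\zeta\int g_\theta^\alpha\,dF_0,\qquad\text{so that}\qquad L(\theta_0)=-\frac{\gamma_0^{-\alpha}}{\alpha(1+\alpha+\alpha\gamma_0)}.$$
When $\delta>0$, put $\sigma:=1/(\delta\tau)$. A condition on $\sigma$ includes the condition $\delta>0$.

### Auxiliary results

**Lemma A1** *(a) $g_\theta$ has at most three monotone pieces, and $g_\theta(t)\le2/(\gamma t)$.*

*(b) $g_\theta^\alpha(t)\le C\{(1+A_\theta)/t\}^{1/\zeta}$ and $\|g_\theta\|_\infty^\alpha\le C(1+\gamma)(1+A_\theta)$.*

*(c) If $\gamma\ge1$ and $\|g_\theta\|_\infty\ge2$, then $\sigma\le1$ and $1\le\gamma\sigma\|g_\theta\|_\infty\le2$.*

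*(d) If $\gamma\ge1$ and $\sigma\le1$, then $A_\theta\le C\gamma^{-1-\alpha}\sigma^{-\alpha}$, and $g_\theta(t)\ge c/(\gamma\sigma)$ for $t\le\sigma$. Moreover $\gamma(\sigma+t)g_\theta(t)\le1+\sigma+t$ for all $t$.*

*(e) As $\gamma\to\infty$ and $\sigma\to0$, we have $\gamma\sigma g_\theta(\sigma y)\to1/(1+y)$ for each $y>0$, and $A_\theta\sim\alpha^{-1}\gamma^{-1-\alpha}\sigma^{-\alpha}$.*

*Proof.* We have
$$g_\theta(t)=\frac{\bar G_\theta(t)}{\gamma z}\Big\{1+\frac{\delta\tau}{z^\tau+\delta(z^\tau-1)}\Big\}.\tag{3}$$
The function $zg_\theta'/g_\theta$ is a polynomial of degree at most two in $z^{-\tau}$, divided by a positive function. This gives the first claim in (a).

Let $\delta\ge0$, reading $\sigma=\infty$ if $\delta=0$. Then $g_\theta$ is decreasing, so $tg_\theta^{1+\alpha}(t)\le A_\theta$, and $\gamma g_\theta(0)=1+1/\sigma$. Since $z^\tau-1\ge\tau\ln z$ and $z\ln z\ge t$,
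$$\gamma g_\theta(t)\le\frac1{1+t}+\frac1{\sigma+t}.\tag{4}$$
For $t\le(\gamma\wedge1)(\sigma\wedge1)$ we have $z\le2$, $z^\tau\le e^r$ and $\delta(1-z^{-\tau})\le t/\sigma$. Hence $\bar G_\theta(t)\ge e^{-2}$, and $g_\theta(t)\ge cg_\theta(0)$ by (3). Integrating over this range gives $A_\theta\ge cg_\theta^\alpha(0)(\gamma\wedge1)/\gamma$. This proves (a)–(d) for $\delta\ge0$. The first limit in (e) is read from (3). The second follows by dominated convergence, using (4).

Let $\delta<0$. Then $g_\theta\le\bar G_\theta/(\gamma z)$. This gives (a), excludes the hypothesis of (c), and gives (b) when $\gamma\ge r/2$. When $\gamma<r/2$, the constraint $\delta>-\gamma/r$ yields, for either sign of $\delta$,
$$\bar G_\theta(t)\le e^{2/r}z^{-1/\gamma}.\tag{5}$$
Thus $tg_\theta(t)\le C$, and $g_\theta$ puts mass at least $1/2$ on $(0,C\gamma]$. Hölder's inequality then gives $A_\theta\ge c\gamma^{-\alpha}\ge c\|g_\theta\|_\infty^\alpha$, and (b) follows. $\square$

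**Lemma A2** *There is $\eta_0\in(0,1]$ such that $U\subset\Theta$ and the following hold.*

*(a) On $U$ the Hessian of $L$ has eigenvalues at least $c$. The $\theta$-derivatives of $g_\theta^\alpha$ of order at most two have supremum and total variation in $t$ at most $C$.*

*(b) $L(\theta)\ge L(\theta_0)+c(1+A_\theta)$ for $\theta\notin U$.*

*Proof.* (a) Near $\theta_0$, the $\theta$-derivatives of $g_\theta^\alpha$ up to order three, and $z\,\partial/\partial z$ of these, are $O(z^{-\alpha})$. Those of $g_\theta^{1+\alpha}$ are $O(z^{-1-\alpha})$. The Hessian at $\theta_0$ is $(1+\alpha)\int f_0^{1+\alpha}\phi\phi'$, where the scores
$$\phi_1=\gamma_0^{-2}\ln z-\gamma_0^{-1},\qquad \phi_2=\gamma_0^{-1}\{(1+r)z^{-r/\gamma_0}-1\}$$
are linearly independent. Continuity and compactness in $(\gamma_0,r)$ give the claim.

(b) Suppose not. Then there are $\theta_j\notin U$, along which $r$ and $\gamma_0$ converge, with $\{L(\theta_j)-L(\theta_0)\}/(1+A_{\theta_j})\to0$. By Hölder's inequality $\int g_\theta^\alpha dF_0\le CA_\theta^{1/\zeta}$, so $A_{\theta_j}$ is bounded. Hence
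$$L(\theta_j)-L(\theta_0)=\int\big(g_{\theta_j}^{1+\alpha}-\zeta g_{\theta_j}^\alpha f_0+f_0^{1+\alpha}/\alpha\big)\to0.$$
The integrand is non-negative, vanishes only when $g_{\theta_j}=f_0$, and tends to infinity with $g_{\theta_j}$. Along a subsequence $g_{\theta_j}$ therefore converges almost everywhere to the limiting Pareto density. By Scheffé's lemma, $\bar G_{\theta_j}(t)\to z^{-1/\gamma_0}$.

This rules out $\gamma_j\to\infty$ by Lemma A1(a), and $\gamma_j\to0$ by (5). It also rules out $\delta_j\to\infty$ with $\gamma_j$ bounded. So there is a limit point $(\gamma,\delta)\ne\theta_0$ with
$$1+\delta-\delta z^{-r/\gamma}=z^{\gamma/\gamma_0-1},\qquad z>1.$$
Distinct powers of $z$ are linearly independent, so $\delta=-1$ and $\gamma^2-\gamma_0\gamma+r\gamma_0=0$. This is impossible, because $\gamma_0<4r$. $\square$

### Proof of Lemma 1

We record two consequences of the assumptions. By $(\mathcal T)$, uniformly on $\{K>0\}$,
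$$n\,\mathbb P\big(1\in I,\ (x-X_1)/h_n\in ds\big)=(1+o(1))\,k\,ds.\tag{6}$$
By $(\mathcal V)$, given $X_1$ and $1\in I$, the hazard rate of $t_1$ is $\{1/\gamma_0+O(k^{-1/2})\}/z$. Its density is therefore bounded, and equals $(1+o(1))/\gamma_0$ on $(0,t_*]$. Its distribution function is within $Ck^{-1/2}$ of $F_0$.

For $v\ge0$ let $N_v(t):=\#\{i\in I:K_i>v,\ t_i\le t\}$. Put
$$W(t):=\int_0^{\|K\|_\infty}N_v(t)\,dv=\sum_{i\in I}K_i\mathbf 1\{t_i\le t\},\qquad M:=|W-\mathbb EW|+\sup_t|W(t)-WF_0(t)|.$$
The count $N_v(\infty)$ is binomial with mean at most $Ck$. Conditionally on it, the $t_i$ that are counted are independent and identically distributed. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) thus bounds each $L^m$-norm of $\sup_t|N_v(t)-N_v(\infty)F_0(t)|$ by $C_m\sqrt k$. The same bound holds for $N_v(\infty)-\mathbb EN_v(\infty)$. Minkowski's inequality gives $\mathbb EM^m=O(k^{m/2})$. Also $\mathbb EW\sim k$ by (6).

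Let $\beta:=8\alpha/(8\alpha+7)$. Then $1/\zeta<\beta<1$ and $kt_*^\beta=k^{1/(8\alpha+7)}$. For a large constant $C_1$, define
$$\mathcal G=\mathcal G_n(x):=\{M\le k^{3/4}\}\cap\{N_0(t)\le C_1kt^\beta\ \text{for all }t\in[t_*,1]\}.$$
A binomial variable $N$ satisfies $\mathbb P(N\ge y)\le e^{-y}$ when $y\ge e^2\mathbb EN$. Since $\mathbb EN_0(t)\le Ckt$, we can apply this at the $O(\ln k)$ points $2^jt_*$ and use monotonicity between them. Together with Markov's inequality for $M$, this gives $\mathbb P(\mathcal G^c)=O(k^{-m})$ for all $m$.

On $\mathcal G$ we have $W\sim k$ and $W(1)\ge ck$. Lemma A2(a) and integration by parts show that $\hat L-L$ and its first two derivatives are bounded by $CM/k$ on $U$. So $\hat L$ is uniformly strongly convex on $U$, and $|\nabla\hat L(\theta_0)|\le CM/k$. Its minimizer in $U$ is unique and interior, and
$$|\tilde\theta_n-\theta_0|\le CM/k,\qquad \hat L(\tilde\theta_n)=L(\theta_0)+o(1).\tag{7}$$
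The moment bound follows. $\square$

### Proof of Lemma 2

We work on $\mathcal G$. Put
$$w_J:=\sum_{i\in J}w_i\le Ct_*^\beta,\qquad B_\theta:=\sum_{i\in J}w_ig_\theta^\alpha(t_i).$$

*Step 1: the exceedances outside $J$.* Let $\mu$ put mass $w_i$ at $t_i$, for $i\in I\setminus J$. Then $\mu(0,t]\le Ct^\beta$ for all $t$, and
$$\sup_t|\mu(0,t]-F_0(t)|\le\epsilon_n:=C(k^{-1/4}+t_*^\beta).$$
By Lemma A1(b), the integrals of $g_\theta^\alpha$ over $(0,\epsilon_n]$ with respect to $\mu$ and $F_0$ are at most $C(1+A_\theta)\epsilon_n^{\beta-1/\zeta}$. On $(\epsilon_n,\infty)$, integration by parts and Lemma A1(a),(b) bound their difference by $C(1+A_\theta)\epsilon_n^{1-1/\zeta}$. Hence, uniformly over all of $\Theta$,
$$\hat L(\theta)=L(\theta)-\zeta B_\theta+o(1)(1+A_\theta).\tag{8}$$

*Step 2: rivals.* Call $\theta$ a *rival* if $\theta\notin U$ and $\hat L(\theta)\le\hat L(\theta_0)$. Any global minimizer is either $\tilde\theta_n$ or a rival. Since $\hat L(\theta_0)=L(\theta_0)+o(1)$, (8) and Lemma A2(b) show that every rival satisfies
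$$B_\theta\ge c(1+A_\theta).\tag{9}$$
In particular there is no rival if $J=\emptyset$. Otherwise, $B_\theta\le w_J\|g_\theta\|_\infty^\alpha$ and Lemma A1(b) give
$$\gamma\ge c/w_J,\qquad\|g_\theta\|^\alpha_\infty\ge c/w_J.\tag{10}$$
So $\gamma\to\infty$ and, by Lemma A1(c), $\sigma\to0$, uniformly over rivals.

For a fixed sample, (9) and Lemma A1(a) bound $\gamma$ and $A_\theta$ from above on the set of rivals. Lemma A1(b),(c) then bound $\sigma$ from below. The set $\{\hat L\le\hat L(\theta_0)\}$ is thus a compact subset of $\Theta$. The minimum is therefore attained, with or without the constraint $\gamma\le\Gamma_n$.

*Step 3: one point in $J$.* Let this point have weight $w$ and position $t$, and put $\xi:=w^{1+\alpha}t^{-\alpha}$. By Lemma A1(b),
$$B_\theta\le C\xi^{1/(1+\alpha)}(1+A_\theta)^{1/\zeta}.$$
With (9), this shows that a rival has $1+A_\theta\le C\xi$ and $B_\theta\le C\xi$.

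For any $\eta\in(0,1)$, splitting the integral at $\eta$ and using Lemma A1(a),(b) gives
$$\int g_\theta^\alpha\,dF_0\le C(1+A_\theta)\eta^{1-1/\zeta}+\{2/(\gamma\eta)\}^\alpha.$$
This integral is therefore $o(\xi)$ for rivals. By (8) and Lemma A1(d),(e), every rival satisfies
$$\hat L(\theta)\ge\xi\{\psi(w\gamma,\sigma/t)-o(1)\},\qquad\psi(y,v):=\alpha^{-1}y^{-1-\alpha}v^{-\alpha}-\zeta y^{-\alpha}(1+v)^{-\alpha}.\tag{11}$$

To minimize $\psi$, substitute $\omega=v/(1+v)$ and $y=1/(\alpha\lambda\omega^\alpha)$. Then
$$\psi=-\alpha^{\alpha-1}\,\{\omega^\alpha(1-\omega)\}^\alpha\,\{(1+\alpha)\lambda^\alpha-\alpha\lambda^{1+\alpha}\}.$$
The two factors in braces have unique, well-separated maxima, at $\omega=\alpha/(1+\alpha)$ and at $\lambda=1$. So $\psi$ has a unique, well-separated minimum at $(y,v)=(\kappa,\alpha)$, with value
$$\psi_*=-\alpha^{-1}\{\alpha/(1+\alpha)\}^{\alpha(1+\alpha)}.$$
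Let $\theta^*$ have $\gamma=\kappa/w$ and $\sigma=\alpha t$. Dropping all other observations from (1) and using Lemma A1(e), we get
$$\hat L(\theta^*)\le\xi\{\psi_*+o(1)\}.\tag{12}$$
If $\hat\theta_n$ is a rival, (11) and (12) force $w\hat\gamma_n=\kappa+o(1)$. This is the stated dichotomy.

Finally, the definition of $a$ gives
$$\xi\psi_*=L(\theta_0)\,(\gamma_0a\,w^\zeta/t)^\alpha,$$
and $L(\theta_0)\le-c$. If $t\ge(1+\varepsilon)\gamma_0aw^\zeta$, then (11) shows that no rival exists. If $t\le(1-\varepsilon)\gamma_0aw^\zeta$, then (7) and (12) give $\hat L(\theta^*)<\hat L(\tilde\theta_n)$, so the minimizer is a rival. $\square$

### Proof of Theorem 1

Let $(q,D)$ be any of the following pairs:

- $q=0$ and $D=\mathbf 1\{\hat\gamma_n\ne\tilde\gamma_n\}$;
- $q=1$ and $D=\hat\gamma_n-\tilde\gamma_n$;
- $q$ admissible and $D=|\hat\gamma_n-\gamma_0|^q-|\tilde\gamma_n-\gamma_0|^q$.

For $\lambda>0$ define
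$$Q^\lambda(x):=\sum_{i\in I}\Big(\frac{\kappa k}{K_i}\Big)^q\,\mathbf 1\{t_i\le\lambda\gamma_0a\,(K_i/k)^\zeta\},\qquad Q:=Q^1.$$
For large $n$, only indices in $J$ contribute. By (6) and the remarks after it,
$$\mathbb EQ^\lambda=(\lambda c_q+o(1))\,k^{q-1/\alpha}.\tag{13}$$
It is therefore enough to prove that, uniformly in $x$,
$$\mathbb E|D-Q|=o(k^{q-1/\alpha}).\tag{14}$$

Choose $\nu\in[0,1)$ with $\nu\le q$ and $\int_{K>0}K^{\nu\zeta-q}<\infty$. We can take $\nu=q$ if $q<1$, and $\nu$ close to $1$ otherwise.

*Step 1: the event $\mathcal G\cap\{|J|\le1\}$.* Fix $\varepsilon\in(0,1)$. By Lemma 2 and $W\sim k$, for large $n$ both $D$ and $Q$ lie between $(1-\varepsilon)Q^{1-\varepsilon}$ and $(1+\varepsilon)Q^{1+\varepsilon}$ on this event. By (13), its contribution to (14) is $(O(\varepsilon)+o(1))k^{q-1/\alpha}$.

*Step 2: upper bounds on $\hat\gamma_n$.* Suppose that the exceedances in $(0,t]$, with $t\le1$, have total weight at least $w$. By Lemma A1(d), any $\theta$ with $\sigma=t$ and $\gamma\ge1$ satisfies
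$$\hat L(\theta)\le(\gamma t)^{-\alpha}(C/\gamma-cw).\tag{15}$$
Taking $\gamma$ to be a large constant times $1/w$ shows that $V:=-\inf\hat L\ge cw^{1+\alpha}t^{-\alpha}$. With $\xi_i:=w_i^{1+\alpha}t_i^{-\alpha}$, it follows that $V\ge c\xi_i$ whenever $t_i\le1$.

Suppose that $\mathcal G$ holds and $\hat\theta_n$ is a rival. By (8), Lemma A2(b) and (9),
$$V\le|L(\theta_0)|+\zeta B_{\hat\theta_n}\le CB_{\hat\theta_n}.$$
Using (9) again, $B_{\hat\theta_n}\ge c\max(1,\xi_i)$ for each $i\in J$. On the other hand, Lemma A1(a) gives $B_{\hat\theta_n}\le C\hat\gamma_n^{-\alpha}\sum_Jw_i^{-\alpha}\xi_i$. Hence
$$\hat\gamma_n^\alpha\le C\sum_{i\in J}w_i^{-\alpha}\min(1,\xi_i).$$
Since $\min(1,\xi_i)^{q/\alpha}\le\xi_i^{\nu/\alpha}=w_i^{\nu\zeta}t_i^{-\nu}$, we obtain
$$\hat\gamma_n^q\le C|J|^{q/\alpha}\sum_{i\in J}(K_i/k)^{\nu\zeta-q}t_i^{-\nu}.\tag{16}$$
On $\mathcal G$, the right side also bounds $|D|$ and $Q$, after enlarging $C$.

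Now consider any sample for which the default value is not used. Then $W(1)\ge1$, so (15) with $t=1$ and $w=1/W$ gives $V\ge cW^{-1-\alpha}$. As $\xi_i\le1$ when $t_i>1$, we have $V\ge cW^{-1-\alpha}\max(1,\xi_i)$ for all $i\in I$. Also $V\le C\hat\gamma_n^{-\alpha}\sum_Iw_i^{-\alpha}\xi_i$ and $1\le W\le C|I|$. The same computation shows that, for some $m_0$ and for every sample,
$$\hat\gamma_n^q\le1+C|I|^{m_0}\sum_{i\in I}K_i^{\nu\zeta-q}t_i^{-\nu}.\tag{17}$$

*Step 3: the event $\mathcal G\cap\{|J|\ge2\}$.* By (6) and the boundedness of the density of $t_1$,
$$n\,\mathbb E[K_1^{\nu\zeta-q}t_1^{-\nu};\,1\in J]\le Ckt_*^{1-\nu}.$$
The number $N'$ of indices in $J$ other than $1$ is independent of $(X_1,Y_1)$. It is binomial with mean at most $Ckt_*\to0$, so $\mathbb E[(1+N')^{q/\alpha};N'\ge1]\le Ckt_*$. By (16), this event contributes at most
$$Ck^{q-\nu\zeta+2}\,t_*^{2-\nu}=Ck^{q-2/\alpha+(2-\nu)/(4\alpha)}\le Ck^{q-3/(2\alpha)}.$$

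*Step 4: the event $\mathcal G^c$.* For $q>0$, apply (17) with an admissible $q'>q$ in place of $q$. As in Step 3, $\mathbb E\hat\gamma_n^{q'}$ is bounded by a power of $k$. So is $\mathbb EQ^{q'/q}$, by the same estimate. For $q=0$ we have $|D|\le1$ and $Q\le|I|$. Hölder's inequality and Lemma 1 show that $\mathcal G^c$ contributes $O(k^{-m})$ for every $m$.

Letting $\varepsilon\to0$ in Step 1 proves (14). $\square$

### Proof of Corollary 1

The value $q=1$ is always admissible, and $q=2$ is admissible for $\alpha<1$. For $\alpha=1$ we have $\kappa=2$ and $a=(2+\gamma_0)/4$. For $\alpha=1/2$ we have $\kappa^2=12$ and $a=(3+\gamma_0)^2/(12\sqrt3)$. In both cases the relevant kernel integral is $\int K=1$.

Part (i), and part (ii) for $\alpha<1$, now follow from Lemma 1 and Theorem 1. For $\alpha\ge1$, the mean squared error is at least the squared bias, which does not vanish.

In (iii), Lemma 1 gives uniform integrability. Thus $\sqrt k\,\mathbb E(\tilde\gamma_n-\gamma_0)\to0$ and $k\,\mathbb E(\tilde\gamma_n-\gamma_0)^2\to\Sigma$. It remains to compare $k^{1-1/\alpha}$ with $k^{-1/2}$, and $k^{2-1/\alpha}$ with $k^{-1}$. $\square$

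### Proof of Theorem 2

The order of the first term follows from Lemma 1. Put $\Lambda_n:=k_n^{q-1/\alpha}$. By (13), (14) and Fubini's theorem, it suffices to show that
$$\int_SQ\,dx-\mathbb E\int_SQ\,dx=o_{\mathbb P}(\Lambda_n).$$

Fix $\varepsilon>0$. Choose a finite union $S'$ of cubes from $(\mathcal U)$ such that $S\setminus S'$ has measure at most $\varepsilon$. Discard from $\int_SQ\,dx$ the points $x\notin S'$ and the terms with $K_i<\varepsilon$. As in (13), the discarded part has expectation at most
$$C\Big(\varepsilon+\int_{0<K<\varepsilon}K^{\zeta-q}\Big)\Lambda_n,$$
and the bracket tends to zero with $\varepsilon$.

What remains is a sum $\sum_{i=1}^n\chi_i$ of independent, identically distributed, non-negative variables. Observation $i$ contributes at $x$ only if
$$0<\ln Y_i-\ln u_n(x)\le Ck_n^{-\zeta}.$$
In each cube, $\ln u_n$ is monotone in one coordinate, with slope at least $c$ in absolute value. The set of such $x\in S'$ therefore has measure at most $C_\varepsilon k_n^{-\zeta}$. On it the contribution is at most $C_\varepsilon k_n^q$. Hence
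$$\chi_i\le C_\varepsilon k_n^{q-\zeta}=C_\varepsilon\Lambda_n/k_n,$$
and so
$$\operatorname{Var}\sum_i\chi_i\le C_\varepsilon\frac{\Lambda_n}{k_n}\,\mathbb E\sum_i\chi_i\le C_\varepsilon\frac{\Lambda_n^2}{k_n}.$$
Apply Chebyshev's inequality to this sum and Markov's inequality to the discarded part, and let $\varepsilon\to0$. $\square$

### Proof of Corollary 2

Every $q<\zeta$ is admissible, and $c_{1/\alpha}=\kappa^{1/\alpha}a$ because $\int K=1$. Theorem 2 thus gives the three limits for $q<\zeta$. For larger $q$, and for the supremum, compare with an exponent in $(1/\alpha,\zeta)$ by Hölder's inequality. The constant in (2) was computed in the proof of Corollary 1. $\square$

### Proof of Theorem 3

On $\mathcal G$ the constrained minimizer exists, and it is either $\tilde\theta_n$ or a rival. In the latter case, (10) and $w_J\le C|J|/k$ give
$$ck/|J|\le\hat\gamma_n^\Gamma\le\Gamma_n.\tag{18}$$

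(i) By (18), a rival requires $|J|\ge ck/\Gamma_n$, and this bound tends to infinity. For every fixed $\ell$,
$$\mathbb P(|J|\ge\ell)\le(Ckt_*)^\ell=O(k^{-3\ell/(4\alpha)}).$$
This proves the first claim. The second follows from Lemma 1 and $\hat\gamma_n^\Gamma\le\Gamma_n=O(k)$.

(ii) Pass to a subsequence on which $\Gamma_n\ge\varepsilon k$. Choose $v>0$ such that $\{K\ge v\}$ has positive measure, and put $t:=k^{-\zeta-1}\le t_*$. Consider the event that $\mathcal G$ holds, $|J|=\ell$, and all $i\in J$ have $K_i\ge v$ and $t_i\le t$. By (6) and Lemma 1, its probability is at least $c_\ell(kt)^\ell=c_\ell k^{-\ell\zeta}$.

On this event, (15) with $\gamma=\varepsilon k$ gives
$$\hat L(\theta)\le\varepsilon^{-\alpha}k^\alpha(C/\varepsilon-cv\ell).$$
For a large fixed $\ell$, this tends to $-\infty$. The constrained minimizer is then a rival, and $\hat\gamma_n^\Gamma\ge ck/\ell$ by (18). The $q$-th moment is at least a constant times $k^{q-\ell\zeta}$, which diverges for $q>\ell\zeta$.

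(iii) Each $N_v(t)$ counts the observations in the product of a ball and an interval, and such products form a Vapnik–Chervonenkis class. We use the relative deviation inequalities for such classes (Boucheron *et al.*, 2005, Theorem 5.1). They imply that, with probability at least $1-n^{-2}$, all the counts $N$ satisfy
$$|N-\mathbb EN|\le C\big(\sqrt{\mathbb EN\,\ln n}+\ln n\big).$$
By the Borel–Cantelli lemma, almost surely for large $n$ and simultaneously for all $x\in S$,
$$M\le C\sqrt{k\ln n},\qquad N_0(t)\le C(kt+\ln n)\quad\text{for all }t.$$
Since $k_n\ge n^\varepsilon$, we have $\ln n=o(kt_*^\beta)$. With $C_1$ large enough, $\mathcal G_n(x)$ therefore holds for all $x$, and $|J|\le C\ln n$. Now (18) excludes rivals, and (7) gives the rate. $\square$

### Proof of Proposition 1

The preceding proofs use the family $g_\theta$ only through Lemmas A1 and A2, its continuity in $\theta$, and the identity $g_{\theta_0}=f_0$. The generalized Pareto density is decreasing and satisfies
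$$g_\theta(t)=\frac{(1+t/\sigma)^{-1/\gamma}}{\gamma(\sigma+t)},\qquad A_\theta=\frac{(\gamma\sigma)^{-\alpha}}{1+\alpha+\alpha\gamma}.$$
All parts of Lemma A1 follow directly.

The proof of Lemma A2(a) is unchanged, with $\phi_2=\gamma_0^{-1}-(1+\gamma_0^{-1})/z$. The proof of Lemma A2(b) again leads to convergence of the distribution functions to $F_0$. The median $\sigma(2^\gamma-1)$ and the upper quartile $\sigma(4^\gamma-1)$ then converge to those of $F_0$. Their ratio is $2^\gamma+1$, so $\gamma\to\gamma_0$ and $\sigma\to1$. This is the required contradiction. $\square$
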